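# The Critical Non-uniformity for Randomized Sampling of Multivariate Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth decaying function on $\mathbb R^n$ is to be recovered in a Sobolev norm from samples at randomly shifted nodes. The nodes lie within distance $\Delta\le2$ of a regular grid, and the shifts have a density on the unit ball comparable to $(1-|x|)^\kappa$. For noisy samples we determine the minimax error up to constant factors, uniformly in the grid size and in $\Delta$. Uniformly consistent recovery is possible exactly when $\Delta\le1$, and we find the rate at and near this threshold. For exact samples we do the same, except at two values of the smoothness, where a factor of the square root of a logarithm remains. The upper bounds rest on a covering inequality for balls, proved by polarity of Voronoi cells. The lower bounds come from explicit nodes.

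## 1 Introduction and Formal Setting

The problem studied here is the recovery of a function $f^*$ on $\mathbb R^n$ from an independent sample $\mathbf z=\{(x_i,y_i)\}_{i\in\mathbb Z^n}$. The point $x_i$ has density $p(\cdot-t_i)$, where the nodes satisfy
$$|t_i-hi|\le\Delta,\qquad i\in\mathbb Z^n. \tag{1.1}$$
Given $x_i=x$, the value $y_i$ has a law $\rho_x$ with mean $f^*(x)$.

Zhou, Shi, and Zhou [10] introduced this model, extending the case $\Delta=0$ of [11]. For decaying $f^*,p\in C^{J+s}$ with $0\le s<J$, they showed that high order Parzen windows have $H^s$ error $O(h^{n(J-s)/(n+2J)})$ with high confidence, provided that $\Delta\le h^{n(J-s)/(n+2J)}$. Their theorem thus requires the non-uniformity to vanish with $h$.

We ask how much non-uniformity *any* method can tolerate, and what happens at the limit. For densities supported on a ball, the limit is the radius of the ball. Locating it is easy. The difficulty is to find the error near it, because the nodes can then make the sampling intensity small on sets of many different shapes.

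**Definition 1.1** Let $\kappa\ge0$. A probability density $p$ has *edge order* $\kappa$ if it vanishes for $|x|\ge1$ and, for some $c_1,c_2>0$,
$$c_1(1-|x|)^\kappa\le p(x)\le c_2(1-|x|)^\kappa,\qquad |x|<1. \tag{1.2}$$

The multiples of $(1-|x|^2)^\kappa$ on the ball are examples. They include the uniform density, and for $\kappa>J+s$ they meet the hypotheses of [10].

Fix integers $J\ge1$, $s\ge0$ and a number $\eta>n$. Put $m=J+s$ and $w(x)=(1+|x|)^{-\eta}$. The index $\nu=1$ will stand for noisy samples and $\nu=0$ for exact ones.

**Definition 1.2** A Borel family $\{\rho_x\}$ of probability measures on $[-1,1]$ is *$\nu$-admissible* if its mean $f^*$ lies in $C^m(\mathbb R^n)$, $|D^\alpha f^*|\le w$ for $|\alpha|\le m$, and $\rho_x$ has variance at most $\nu w(x)$. The *minimax error* is
$$R_\nu(h,\Delta)=\inf_{\hat f}\ \sup\ \big(\mathbf E\|\hat f-f^*\|_{H^s(\mathbb R^n)}^2\big)^{1/2}.$$
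The infimum is over all estimators based on $\mathbf z$. The supremum is over all $\nu$-admissible families and all nodes satisfying (1.1).

For $\nu=1$ these are the conditions on $\rho_x$ in [10], with the constants normalized and with $\eta>n$ in place of $\eta>2n$. Throughout, $p$ has edge order $\kappa$. Positive constants $c,C$, and those implied by $\asymp$, depend only on $n,J,s,\eta,\kappa,c_1,c_2$. The volume of a set $A$ is $|A|$.

## 2 Main Results

Set
$$\gamma=n+2\nu m,\qquad a=\kappa+\frac{n+1}2,\qquad b=\kappa+n,$$
$$\ell_a=\max\{1-\Delta,\ h^{n/(\gamma+a)}\},\qquad \ell_b=\max\{1-\Delta,\ h^{n/(\gamma+b)}\}.$$

**Theorem 2.1** *Let $p$ have edge order $\kappa$ and let $\nu=1$. For all $0<h\le1$ and $0\le\Delta\le2$,*
$$R_1(h,\Delta)\asymp h^{nJ/\gamma}\Big(1+\int_{\ell_a}^1t^{-2aJ/\gamma}\,dt\Big)^{1/2}+(\Delta-1)_+^{J+1/2}.$$
*In particular, if $(2\kappa+n-1)J>2s+n$, then*
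$$R_1(h,1)\asymp h^{\frac{n(2J+1)}{4m+2\kappa+3n+1}}. \tag{2.1}$$

For fixed $\Delta<1$ we obtain $h^{nJ/(n+2m)}$, the classical rate of Stone [8] for $h^{-n}$ observations. For fixed $\Delta>1$ the error does not tend to zero.

The condition for (2.1) holds whenever $\kappa>J+s$. Under that condition, the error grows like $(1-\Delta)^{1/2-aJ/\gamma}$ as $\Delta$ approaches $1$. It has the order (2.1) throughout the window $|\Delta-1|\le h^{n/(\gamma+a)}$, and the order $(\Delta-1)^{J+1/2}$ beyond it.

**Theorem 2.2** *Let $p$ have edge order $\kappa$ and let $\nu=0$. Put $J_*=\kappa+3n/2$ and*
$$F=\begin{cases}
h^J\,\ell_a^{\,1/2-aJ/n}&\text{if }J\le n,\\[2pt]
h^n\,\ell_a^{\,J-J_*}&\text{if }n<J<J_*\text{ and }1-\Delta\le h^{n/(n+b)},\\[2pt]
h^J\,\ell_b^{\,n/2-bJ/n}&\text{otherwise.}
\end{cases}$$
*If $J\notin\{n,J_*\}$, then for all $0<h\le1$ and $0\le\Delta\le2$,*
$$R_0(h,\Delta)\asymp F+(\Delta-1)_+^{J+1/2}.$$
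*If $J\in\{n,J_*\}$, the lower bound is unchanged and the upper bound holds with $F\sqrt{\log(2/h)}$ in place of $F$. At $\Delta=1$ we have, for every $J\ne J_*$,*
$$R_0(h,1)\asymp h^{n\beta},\qquad \beta=\min\Big\{\frac{2J+1}{2\kappa+3n+1},\ \frac{2J+n}{2\kappa+4n}\Big\}. \tag{2.2}$$

Both theorems are proved in Section 5. The lower bounds hold even if the nodes are known. The estimator for the upper bounds uses local polynomials rather than Parzen windows, and it needs no knowledge of $p$, $\Delta$, or the nodes. We have not decided whether the logarithm in the two exceptional cases is necessary.

With noise, nodes pushed away from a hyperplane attain the minimax order. With exact samples and $n\ge2$, the three expressions for $F$ come from depleting, respectively, a slab, a lattice of small holes along a hyperplane, and a bounded number of holes.

Univariate regression with a prescribed design density having isolated zeros is treated in [1, 3], and design-dependent local rates in [7]. For exact samples, Krieg and Sonnleitner [5] characterize the error of a given point set through its distance function. Our estimator follows the idea, common to these works, of letting the local scale depend on the amount of data. In all of them the design is given. The new step here is to identify the worst of all the designs allowed by (1.1).

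The use of polarity in Proposition 3.2 is inspired by Arya, Arya, da Fonseca, and Mount [2], who count the small Macbeath regions of a convex body by means of Mahler's volume product.

## 3 Sampling Intensity and Approximation Error

A *$\Delta$-displacement* is a Borel map $T:\mathbb R^n\to\mathbb R^n$ with $|T(u)-u|\le\Delta$ for all $u$. Define
$$\lambda_T(x)=\int_{\mathbb R^n}p(x-T(u))\,du,\qquad V_t(x)=\big|\{u:|T(u)-x|<\Delta+t\}\big|.$$
We first show that $V_t$ cannot be small on a large set. Write $W^\circ=\{z:z\cdot\zeta\le1\text{ for all }\zeta\in W\}$. We need the following weak form of Mahler's inequality [6].

**Lemma 3.1** *Every convex body $W\subset\mathbb R^n$ with $0$ in its interior satisfies $|W|\,|W^\circ|\ge c$.*

**Proof** By John's theorem [4], $z+\mathcal E\subset W\subset z+n\mathcal E$ for some point $z$ and centered ellipsoid $\mathcal E$. As $0\in W$, we get $W\subset2n\mathcal E$. Thus $|W||W^\circ|\ge(2n)^{-n}|\mathcal E||\mathcal E^\circ|$, which depends only on $n$. ■

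**Proposition 3.2** *Let $T$ be a $\Delta$-displacement with $1/2\le\Delta\le2+\sqrt n$. Let $U$ be a unit cube and $0<r\le1/8$. Then*

(i) *$|\{x\in U:V_r(x)\le v\}|\le Cv^2r^{-n}$ for all $v>0$;*

(ii) *$|\{x\in U:V_{-r}(x)\le v\}|\le Cv^2r^{-n}$ for all $v\ge r^{(n+1)/2}$.*

**Proof** Dilate by $1/\Delta$, cover the image of $U$ by $2^n$ unit cubes, and enlarge $v$ by a constant factor. This reduces the claim to $\Delta=1$ and $r\le1/4$.

Let $E$ be the set in question, which we may assume nonempty. The upper sign will refer to (i) and the lower sign to (ii). Say that $u$ *reaches* $x$ if $|T(u)-x|<1\pm r$. Each point of $E$ is reached by a set of measure at most $v$.

Put $\tilde u=u$ in case (i) and $\tilde u=u+2r(T(u)-u)$ in case (ii). In both cases
$$|\tilde u-u|\le2r,\qquad |T(u)-\tilde u|^2+r<(1\pm r)^2. \tag{3.1}$$
Let $X$ be a maximal subset of $E$ with mutual distances at least $\sqrt r$. The sets $E_x=E\cap B(x,\sqrt r)$, $x\in X$, cover $E$. It therefore suffices to show that
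$$|E_x|\le Cv\qquad\text{and}\qquad\#X\le Cvr^{-n}.$$

*The measure of $E_x$.* Suppose $|E_x|>0$. Choose a simplex $S$ with vertices $z_0,\dots,z_n\in E_x$ whose volume is at least half the supremum of such volumes. The barycentric coordinates of every point of $E_x$ are then at most $2$ in absolute value, so $|E_x|\le C|S|$.

If $\tilde u\in S$ has barycentric coordinates $\theta_j$, then (3.1) gives
$$\sum_j\theta_j|T(u)-z_j|^2=|T(u)-\tilde u|^2+\sum_j\theta_j|z_j-x|^2-|\tilde u-x|^2<(1\pm r)^2.$$
So $u$ reaches a vertex, and hence $|\{u:\tilde u\in S\}|\le(n+1)v$.

In case (i) this set is $S$. In case (ii) it contains all of $S$ except points within $2r$ of a facet. Those points have measure at most $Cr\cdot r^{(n-1)/2}\le Cv$. Thus $|S|\le Cv$ in both cases.

*The cardinality of $X$.* For $x\in X$ let
$$W_x=\{\zeta:\ |\zeta|\le2,\ \ 2\zeta\cdot(z-x)\le|z-x|^2\text{ for all }z\in X\}.$$
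The sets $x+W_x$ are truncated Voronoi cells. Their interiors are disjoint, so $\sum_x|W_x|\le C$. Also $W_x\supset B(0,\sqrt r/2)$.

Suppose that $|u-x|\le1$ and that $u$ reaches no point of $X$. We claim that
$$\zeta\cdot(\tilde u-x)\ge r/2\quad\text{for some }\zeta\in W_x. \tag{3.2}$$
Consider
$$P_0(z)=r-|z-x|^2,\qquad P_1(z)=(1\pm r)^2-|z-T(u)|^2.$$
Both are nonpositive on $X\setminus\{x\}$, and $P_0(x)>0\ge P_1(x)$. Choose $\theta\in(0,1]$ so that $P=(1-\theta)P_0+\theta P_1$ vanishes at $x$. Then
$$P(z)=2\zeta\cdot(z-x)-|z-x|^2,\qquad\zeta=\theta(T(u)-x).$$
Since $P\le0$ on $X$ and $|\zeta|\le2$, we have $\zeta\in W_x$. By (3.1),
$$2\zeta\cdot(\tilde u-x)=(1-\theta)r+\theta\big(P_1(\tilde u)+|\tilde u-x|^2\big)\ge r.$$
This proves (3.2).

Now put $Z_x=x+\frac r8W_x^\circ$. Every point of $Z_x$ is within $\sqrt r/4$ of $x$, so these sets are disjoint. Let $X'=X$ in case (i). In case (ii), let $X'$ consist of those $x$ for which $|\zeta|\le1/8$ on $W_x$.

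For $x\in X'$, $u\in Z_x$ and $\zeta\in W_x$ we have $\zeta\cdot(\tilde u-x)\le3r/8$. By (3.2), every such $u$ reaches a point of $X$. Lemma 3.1 and the Cauchy–Schwarz inequality give
$$v\,\#X\ \ge\sum_{x\in X'}|Z_x|\ \ge\ cr^n\sum_{x\in X'}\frac1{|W_x|}\ \ge\ cr^n(\#X')^2.$$
If $\#X'\ge\#X/2$, this is the required bound.

Otherwise we are in case (ii), and more than half of the cells contain a cone of height $1/8$ over an $(n-1)$-dimensional ball of radius $\sqrt r/2$. Comparing volumes gives $\#X\le Cr^{-(n-1)/2}\le Cvr^{-n}$. ■

For $\mu>0$ and $0<\ell\le1$ define
$$G(\mu,\ell)=\min\{1,\ \mu^{1/a},\ \mu^2\ell^{1-2a}\}\,\mathbf 1_{\{\mu\ge\ell^b\}}.$$
Note that $2a-1=2\kappa+n$, and that $\mu^2\ell^{1-2a}\le\mu^{1/a}$ exactly when $\mu\le\ell^a$. The function $G$ is nondecreasing in $\mu$ and nonincreasing in $\ell$, and
$$G(\mu,\theta\ell)\le G(\theta^{-b}\mu,\ell),\qquad0<\theta\le1. \tag{3.3}$$

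Let $\mathcal D_j$, $j\ge0$, be the half-open dyadic cubes of side $2^{-j}$. Write $r_Q$ for the side of a cube $Q$, $tQ$ for its closed concentric dilate by $t$, and $\bar\lambda_T(Q)$ for the average of $\lambda_T$ over $Q$.

**Proposition 3.3** *Let $T$ be a $\Delta$-displacement with $\Delta\le2+\sqrt n$. Let $U\in\mathcal D_0$, $r=2^{-j}$, $\ell=\max\{r,1-\Delta\}$ and $\mu>0$. The total volume $A$ of the cubes $Q\in\mathcal D_j$ with $Q\subset U$ and $\bar\lambda_T(Q)\le\mu$ satisfies*
$$A\le C\,G(C\mu,\ell)+C(\Delta-1)\mathbf 1_{\{r<20(\Delta-1)\}}.$$

**Proof** By (3.3), we may replace a value $\Delta<1/2$ by $1/2$. We first prove
$$A\le C\min\{1,\mu^{1/a}\}+C(\Delta-1)_+. \tag{3.4}$$
Let $t=\max\{\mu^{1/a},2(\Delta-1)_+\}$. We may assume $t\le1/8$, since $A\le1$. As $\Delta-t\le1-t/2$, condition (1.2) gives $\lambda_T\ge ct^\kappa V_{-t}$.

On at least half of each cube counted in $A$ we have $\lambda_T\le2\mu\le2t^a$, and hence $V_{-t}\le Ct^{(n+1)/2}$. Proposition 3.2(ii) gives $A\le Ct$, which proves (3.4).

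Next we prove
$$A\le C\mu^2\ell^{1-2a}\,\mathbf 1_{\{C\mu\ge\ell^b\}}\qquad\text{if }r\ge20(\Delta-1). \tag{3.5}$$
Let $x\in\frac12Q$ and $|T(u)-x|<\Delta+\ell/20$. Move $x$ towards $T(u)$ by the distance $\min\{r/5,|T(u)-x|\}$. The open ball of radius $r/20$ about the new point lies in $Q$, and its points $z$ satisfy
$$1-|z-T(u)|\ge\min\Big\{1-\frac r{20},\ 1-\Delta+\frac{3r}{20}-\frac\ell{20}\Big\}\ge\frac\ell{20}.$$
So $p(\cdot-T(u))$ has average at least $c\ell^\kappa$ on $Q$. Integration in $u$ yields
$$\bar\lambda_T(Q)\ge c\ell^\kappa V_{\ell/20}(x),\qquad x\in\tfrac12Q.$$
Proposition 3.2(i) now gives $A\le C\mu^2\ell^{-2\kappa-n}$. Moreover $V_{\ell/20}(x)\ge|B(x,\ell/20)|$, so $A=0$ unless $C\mu\ge\ell^b$. This proves (3.5).

There are three cases.

- If $\mu>\ell^a$, then $G(\mu,\ell)=\min\{1,\mu^{1/a}\}\ge r$, and the claim follows from (3.4).
- If $\mu\le\ell^a$ and $r\ge20(\Delta-1)$, it follows from (3.5).
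- If $\mu\le\ell^a$ and $r<20(\Delta-1)$, then $\mu^{1/a}\le\ell=r$, and (3.4) gives $A\le C(\Delta-1)$. ■

From now on $0<h\le1$ and $0\le\Delta\le2$. For $0<r\le1$ put
$$\mu(r)=h^nr^{-\gamma},\qquad\ell(r)=\max\{r,1-\Delta\},\qquad g(r)=G(\mu(r),\ell(r)).$$
The function $g$ is nonincreasing. Let
$$r_a=(h^n\ell_a^{-a})^{1/\gamma},\qquad r_b=(h^n\ell_b^{-b})^{1/\gamma}.$$
Then $\ell(r_a)=\ell_a$ and $\mu(r_a)=\ell_a^a$, and likewise with $b$ in place of $a$. Hence $h\le h^{n/\gamma}\le r_a\le r_b\le1$, and
$$g(r)=\begin{cases}\min\{1,\mu(r)^{1/a}\},&r\le r_a,\\ \mu(r)^2\ell(r)^{1-2a},&r_a\le r\le r_b,\\0,&r>r_b.\end{cases} \tag{3.6}$$

**Proposition 3.4** *For $\nu\in\{0,1\}$,*
$$R_\nu(h,\Delta)^2\le C\int_0^1r^{2J-1}g(r)\,dr+C(\Delta-1)_+^{2J+1}.$$

**Proof** *Local polynomials.* Divide a cube $Q$ into $K^n$ congruent subcubes, and take one point in each. Choose $K$ to be a large power of two depending on $n,m$. By equivalence of norms, every polynomial of degree less than $m$ then has supremum on $Q$ at most twice its largest absolute value at these points.

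Consequently the least squares fit at these points is a linear map that reproduces such polynomials. Its derivatives of order $\alpha$ on $2Q$ are bounded by $Cr_Q^{-|\alpha|}$ times the largest absolute data value.

Call a dyadic cube $Q$ *good* if $r_Q>h$ and each of its $K^n$ subcubes contains at least $k_Q=r_Q^{-2\nu m}$ sampling points. Otherwise call it *bad*. In a good cube, use a fixed ordering of the indices to form $k_Q$ disjoint groups, each with one point from every subcube. Let $\pi_Q$ be the average of the $k_Q$ least squares fits to the values $y_i$.

Write $\mathbf E'$ for expectation given all the $x_i$. Taylor's formula bounds the bias of $D^\alpha\pi_Q(x)$ by $Cw(x)r_Q^{m-|\alpha|}$. Independence bounds its variance by $C\nu w(x)r_Q^{-2|\alpha|}/k_Q$. Thus
$$\mathbf E'|D^\alpha(\pi_Q-f^*)(x)|^2\le Cw(x)r_Q^{2(m-|\alpha|)},\qquad x\in2Q,\ |\alpha|\le s. \tag{3.7}$$

*The estimator.* Call $Q\in\mathcal D_j$ *active* if it is good and, when $j\ge1$, every $Q'\in\mathcal D_{j-1}$ with $2Q'\cap2Q\ne\emptyset$ is active. For each $j$ take a smooth partition of unity $\{\varphi_Q\}_{Q\in\mathcal D_j}$ with $\operatorname{supp}\varphi_Q\subset2Q$ and $|D^\alpha\varphi_Q|\le Cr_Q^{-|\alpha|}$ for $|\alpha|\le s$. Set $f_{-1}=0$ and
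$$f_j=f_{j-1}+\sum_{Q\in\mathcal D_j\text{ active}}\varphi_Q\,(\pi_Q-f_{j-1}).$$
The sequence is constant once $2^{-j}\le h$. Let $\hat f$ be its final value.

Fix $x$. Let $j$ be the first level having an inactive cube $Q$ with $x\in2Q$, so that $2^{-j}>h/2$. At every later level, all cubes with $x\in2Q$ are inactive. Hence, near $x$,
$$\hat f-f^*=\Big(1-\sum\varphi_Q\Big)(f_{j-1}-f^*)+\sum\varphi_Q(\pi_Q-f^*),$$
with both sums over the active cubes of $\mathcal D_j$.

If $j\ge1$, the minimality of $j$ shows that near $x$ we have $f_{j-1}-f^*=\sum\varphi_Q(\pi_Q-f^*)$, summed over $Q\in\mathcal D_{j-1}$ with $x\in2Q$. If $j=0$, then $f_{j-1}-f^*=-f^*$. In either case, (3.7) and the Leibniz rule give
$$\mathbf E'|D^\alpha(\hat f-f^*)(x)|^2\le Cw(x)2^{-2jJ},\qquad|\alpha|\le s.$$

Tracing inactivity back through the levels leads to a bad cube $Q$ with $r_Q\ge2^{-j}$ and $x\in6Q$. The single level with $h/2<r_Q\le h$ contributes at most $Ch^{2J}$ to the risk. Since $\sum_{U\in\mathcal D_0}\sup_Uw<\infty$, we obtain
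$$\mathbf E\|\hat f-f^*\|_{H^s}^2\le Ch^{2J}+C\sup_{U\in\mathcal D_0}\ \sum_{Q\subset U,\ r_Q>h}r_Q^{2J}|Q|\,\mathbf P(Q\text{ is bad}). \tag{3.8}$$

*Bad cubes.* Define $T(u)=t_i$ on $hi+[-h/2,h/2)^n$. This is a $\Delta'$-displacement with $\Delta'=\Delta+\sqrt n\,h/2$, and $\lambda_T=h^n\sum_ip(\cdot-t_i)$.

Let $Q'$ be one of the $K^n$ subcubes of $Q$. The number $N$ of sampling points in $Q'$ is a sum of independent indicators with mean $h^{-n}|Q'|\bar\lambda_T(Q')$. Therefore
$$\mathbf P(N<k_Q)\le e\,\mathbf Ee^{-N/k_Q}\le e\exp\Big(-\frac{\mathbf EN}{2k_Q}\Big)\le e\exp\Big(-\frac{\bar\lambda_T(Q')}{2\mu(r_{Q'})}\Big).$$

The sides $r=r_{Q'}$ that occur exceed $h/K$, so $\max\{r,1-\Delta'\}\ge c\,\ell(r)$. Group the subcubes by the integer $k\ge1$ for which $k-1\le\bar\lambda_T(Q')/\mu(r)<k$. By Proposition 3.3 and (3.3), the sum in (3.8) is at most
$$C\sum_{k\ge1}e^{-k/2}\sum_{r\le1\text{ dyadic}}r^{2J}G\big(Ck\mu(r),\ell(r)\big)+C(\Delta'-1)_+^{2J+1}.$$

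Monotonicity gives $G(Ck\mu(r),\ell(r))\le g((Ck)^{-1/\gamma}r)$. So the inner sum is at most
$$Ck^{2J/\gamma}\int_0^1r^{2J-1}g(r)\,dr,$$
and the series in $k$ converges. Finally, $(\Delta'-1)_+^{2J+1}\le C(\Delta-1)_+^{2J+1}+Ch^{2J}$. The terms $h^{2J}$ are absorbed by the integral, because $g=1$ on $(0,h]$. ■

## 4 Unfavorable Nodes and Lower Bounds

The next lemma turns a displacement with small intensity into a lower bound. Its proof is Assouad's method (see [9, Chapter 2]), combined with averaging over translates of the grid.

**Lemma 4.1** *Let $T$ be a $\Delta$-displacement and $A\ge1$. Let $\mathcal Q$ be a finite family of disjoint open cubes in $[-2,2]^n$ with sides at most $1$. If $\lambda_T\le A\mu(r_Q)$ on each $Q\in\mathcal Q$, then*
$$R_\nu(h,\Delta)^2\ge c_A\sum_{Q\in\mathcal Q}r_Q^{2J}|Q|,$$
*where $c_A>0$ depends only on $A$ and the fixed parameters.*

**Proof** Fix a nonzero $\psi\in C_c^\infty((0,1)^n)$ with $|\psi|\le1$ and support of volume at most $1/(4A)$. For $Q=x_Q+r_Q(0,1)^n$ let
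$$\psi_Q(x)=c_0r_Q^m\psi\big((x-x_Q)/r_Q\big),$$
and let $S_Q$ be its support. For $\omega\in[0,h)^n$ and $\xi\in\{-1,1\}^{\mathcal Q}$ put
$$t_i=T(hi+\omega)-\omega,\qquad f_\xi=\sum_Q\xi_Q\psi_Q(\cdot+\omega).$$
These nodes satisfy (1.1).

If $\nu=0$, let $\rho_x$ be the point mass at $f_\xi(x)$. If $\nu=1$, let $\rho_x$ give mass $\frac12(1\pm f_\xi(x)/c_0)$ to $\pm c_0$ for $x\in[-3,3]^n$, and let it be the point mass at $0$ elsewhere. For small $c_0$, depending on $\psi$ and $\eta$, all these families are $\nu$-admissible.

Let $\xi,\xi'$ differ only at $Q$. The Hellinger affinity $\int\sqrt{d\rho_x\,d\rho_x'}$ of the corresponding conditional laws equals $1$ outside $S_Q-\omega$. On that set it is at least $1-r_Q^{2\nu m}$. Affinities multiply over independent observations, and only finitely many factors differ from $1$. So the sample laws $\mathbf P_\xi,\mathbf P_{\xi'}$ have affinity at least $1-\beta_Q(\omega)$, where
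$$\beta_Q(\omega)=r_Q^{2\nu m}\sum_i\int_{S_Q}p\big(x-T(hi+\omega)\big)\,dx.$$
By Le Cam's inequality, $\int\min(d\mathbf P_\xi,d\mathbf P_{\xi'})$ is at least half the squared affinity, hence at least $\frac12-\beta_Q(\omega)$.

For any estimator,
$$\|\partial_1^s(\hat f-f_\xi)\|^2_{L^2(Q-\omega)}+\|\partial_1^s(\hat f-f_{\xi'})\|^2_{L^2(Q-\omega)}\ge2\|\partial_1^s\psi_Q\|_{L^2}^2.$$
The right side is a fixed positive multiple of $r_Q^{2J}|Q|$. Summing over $Q$ and averaging over $\xi$, we find that the maximal squared risk for these nodes is at least
$$c_A\sum_Qr_Q^{2J}|Q|\big(\tfrac12-\beta_Q(\omega)\big).$$
The mean of $\beta_Q$ over $\omega$ is $r_Q^{2\nu m}h^{-n}\int_{S_Q}\lambda_T\le1/4$. Hence some $\omega$, independent of the estimator, gives the claim. ■

Write $u=(u^1,u')\in\mathbb R\times\mathbb R^{n-1}$, and let $\operatorname{sgn}0=1$. Put
$$\mathcal S=h^{2nJ/\gamma}\Big(1+\int_{\ell_a}^1t^{-2aJ/\gamma}dt\Big).$$

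**Proposition 4.2** *For $\nu\in\{0,1\}$, we have $R_\nu(h,\Delta)^2\ge c\,\mathcal S+c(\Delta-1)_+^{2J+1}$.*

**Proof** Take $T(u)=(u^1+\Delta\operatorname{sgn}u^1,\ u')$. Let $\ell_a\le t\le1$ and $|x^1|\le t$. Then
$$|T(u)^1-x^1|\ge1-2t+|u^1|.$$
Thus $p(x-T(u))\le Ct^\kappa$, and it vanishes unless $|u^1|\le2t$ and $|u'-x'|^2\le4t$. It follows that $\lambda_T(x)\le Ct^a$.

For each dyadic $t\in[\ell_a,1]$ put $r(t)=(h^nt^{-a})^{1/\gamma}$. Then $r(t)\le t$ and $\mu(r(t))=t^a$. Fill a fixed proportion of the layer $(t/2,t)\times(0,1)^{n-1}$ with cubes of side $r(t)/2$. Lemma 4.1, applied to all layers together, gives
$$R_\nu(h,\Delta)^2\ge c\sum_tt\,r(t)^{2J}\ge c\,\mathcal S.$$

If $\Delta>1$, then $\lambda_T=0$ on $(0,\Delta-1)\times(0,1)^{n-1}$. Cubes of side $\Delta-1$ in this slab give the second term. ■

The second construction also gathers the last $n-1$ coordinates of the nodes at the centers of a coarser grid. The intensity is then especially small near the corners of that grid.

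**Proposition 4.3** *Let $n\ge2$ and $1/2\le\Delta\le2$. Then $R_\nu(h,\Delta)^2\ge c\,r^{2J}g(r)$ for all $r\in[r_a,r_b]$.*

**Proof** We may assume $\Delta\le1$, since $R_\nu$ is nondecreasing in $\Delta$ while $g,r_a,r_b$ do not change for $\Delta\ge1$. Write $\ell=\ell(r)$ and $\mu=\mu(r)$. As $\ell^b\le\mu\le\ell^a$, there is $L\in[\ell,\sqrt\ell]$ with
$$\mu=\ell^{\kappa+1}L^{n-1}.$$
Let $\theta=1/(2\sqrt n)$ and $d=\theta\ell/L$. Then $\theta L\le\theta\sqrt\ell\le d\le\theta$.

Let $q=q(u')$ be the center of the half-open cube of the grid $d\mathbb Z^{n-1}$ that contains $u'$. Since $|q-u'|\le1/4$, the number $H=(\Delta^2-|q-u'|^2)^{1/2}$ lies in $[1/3,1]$. Define the $\Delta$-displacement
$$T(u)=(u^1+H\operatorname{sgn}u^1,\ q).$$
Consider the disjoint boxes
$$(-\ell,\ell)\times\big(z+(-\theta L/2,\theta L/2)^{n-1}\big),\qquad z\in d\mathbb Z^{n-1}\cap[0,1]^{n-1}.$$
Their total volume is at least $\ell(\theta L/d)^{n-1}=\mu^2\ell^{1-2a}=g(r)$.

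Let $x$ lie in one of the boxes, and let $\delta_j=\operatorname{dist}(u^j,d\mathbb Z)$ for $2\le j\le n$. Then
$$|q^j-x^j|^2\ge\frac{(d-\theta L)^2}4\ge\frac{d^2}4-\ell,\qquad |q^j-u^j|^2=\Big(\frac d2-\delta_j\Big)^2\le\frac{d^2}4-\frac{d\delta_j}2.$$
Also $|T(u)^1-x^1|^2\ge H^2+\frac23|u^1|-2\ell$ and $\Delta^2\ge1-2\ell$. Combining these inequalities,
$$\begin{aligned}1-|T(u)-x|^2&\le4\ell-\tfrac23|u^1|+|q-u'|^2-|q-x'|^2\\&\le(n+3)\ell-\tfrac23|u^1|-\tfrac d2\sum_{j=2}^n\delta_j.\end{aligned}$$

Suppose $p(x-T(u))>0$. The second line shows that $p(x-T(u))\le C\ell^\kappa$, $|u^1|\le C\ell$, and $\delta_j\le CL$ for each $j$. The first line shows that $|q-x'|\le Cd$. So $u'$ is within $CL$ of one of a bounded number of grid points determined by $x$. Hence
$$\lambda_T(x)\le C\ell^{\kappa+1}L^{n-1}=C\mu.$$
All sides of the boxes are at least $\theta r$. Fill a fixed proportion of each box with cubes of side $\theta r$, and apply Lemma 4.1. ■

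## 5 Deriving the Minimax Rates

Put $\phi(r)=r^{2J}g(r)$. By (3.6) and the substitution $t=\mu(r)^{1/a}$ on $[h^{n/\gamma},r_a]$,
$$\int_0^{r_a}\phi(r)\frac{dr}r\asymp\mathcal S.$$
As $g$ is nonincreasing, this also gives $\phi(r_a)\le C\mathcal S$. Proposition 3.4 becomes
$$R_\nu(h,\Delta)^2\le C\mathcal S+C\int_{r_a}^{r_b}\phi(r)\frac{dr}r+C(\Delta-1)_+^{2J+1}, \tag{5.1}$$
where
$$\phi(r)=h^{2n}r^{2J-2\gamma}\max\{r,1-\Delta\}^{-2\kappa-n},\qquad r_a\le r\le r_b. \tag{5.2}$$

**Proof of Theorem 2.1** Here $\gamma=n+2m>J$. By (5.2), $\phi(r)\le\phi(r_a)(r/r_a)^{2J-2\gamma}$ on $[r_a,r_b]$. So the integral in (5.1) is at most $C\phi(r_a)\le C\mathcal S$. Proposition 4.2 gives the matching lower bound.

The condition $(2\kappa+n-1)J>2s+n$ is equivalent to $2aJ>\gamma$. Under it, $\mathcal S\asymp h^{2nJ/\gamma}\ell_a^{1-2aJ/\gamma}$. At $\Delta=1$ the right side equals $h^{n(2J+1)/(\gamma+a)}$, which gives (2.1). ■

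**Proof of Theorem 2.2** Now $\gamma=n<2aJ$, so
$$\mathcal S\asymp\phi(r_a)=h^{2J}\ell_a^{1-2aJ/n},\qquad\phi(r_b)=h^{2J}\ell_b^{n-2bJ/n}.$$
By (5.2), $\phi$ is continuous and piecewise a power on $[r_a,r_b]$. Its exponent is $2(J-n)$ for $r<1-\Delta$ and $2(J-J_*)$ for $r>1-\Delta$. Its maximum is therefore located as follows.

- If $J\le n$, it is at $r_a$.
- If $J\ge J_*$, it is at $r_b$.
- If $n<J<J_*$, it is at the point of $[r_a,r_b]$ nearest to $1-\Delta$. When $1-\Delta\le h^{n/(n+b)}$, this point is $\ell_a$, and $\phi(\ell_a)=h^{2n}\ell_a^{2(J-J_*)}$. Otherwise it is $r_b$.

In all cases the maximum equals $F^2$.

If $J\notin\{n,J_*\}$, both exponents are nonzero, so the integral in (5.1) is at most $CF^2$. For every $J$ it is at most $F^2\log(r_b/r_a)\le F^2\log(1/h)$. Since $\mathcal S\le CF^2$, the upper bounds follow.

If $n\ge2$ and $\Delta\ge1/2$, Proposition 4.3 gives $R_0^2\ge cF^2$. If $n=1$, then $r_a=r_b$. If $\Delta<1/2$, then $r_b\le Ch$. In these last two cases $F^2\le C\mathcal S$, and Proposition 4.2 gives the same bound. That proposition also supplies the term $(\Delta-1)_+^{2J+1}$.

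Finally, let $\Delta=1$. Only the exponent $2(J-J_*)$ occurs, so for $J\ne J_*$,
$$R_0(h,1)^2\asymp\max\{\phi(r_a),\phi(r_b)\}=\max\big\{h^{\frac{n(2J+1)}{n+a}},\ h^{\frac{n(2J+n)}{n+b}}\big\}.$$
This is (2.2). ■
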